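# Minimizing Separable Convex Functions Subject to Chain Constraints When Each Variable Has Its Own Grid

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ahuja and Orlin showed that an integer minimizer of a separable convex function $\sum_j C_j(x_j)$ over $l\le x_1\le\dots\le x_n\le u$ can be found in $O(n\log U)$ time. We ask what happens when each $x_j$ must be a multiple of its own step $d_j$. Here $U$ bounds $u-l$ and the steps, and function evaluations and arithmetic operations take unit time. Call two steps *rivals* if neither divides the other. When there are no rivals, we solve the problem in $O(n\log U)$ time. When every step has at most one rival, as happens with any two steps, we solve it with $O(n^4\log^2U)$ evaluations in $O(n^4\log^3U)$ time. The exponent 4 is optimal: with two steps and $U=O(n^7)$, every algorithm that learns the costs only by evaluating them needs $\Omega(n^4)$ evaluations in the worst case, even if it is randomized. When a step may have two rivals, the problem is NP-hard, already for isotonic median regression with three steps given in binary.

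## 1. INTRODUCTION

This paper concerns the problem

$$\text{Minimize }\sum_{j=1}^n C_j(x_j)\tag{1a}$$

subject to

$$l\le x_1\le x_2\le\dots\le x_n\le u,\tag{1b}$$

$$x_j\in d_j\mathbb Z\quad\text{for } j=1,\dots,n,\tag{1c}$$

where $l\le u$ are integers, the *steps* $d_j$ are positive integers, and each $C_j$ is convex. We call $d_j\mathbb Z$ the *grid* of $x_j$, and put $U=\max\{2,u-l,d_1,\dots,d_n\}$.

When all steps equal one, (1) is the integer *generalized isotonic regression problem*, which Ahuja and Orlin [2001] solve in $O(n\log U)$ time by scaling. They also consider solutions whose entries share a prescribed denominator. Problem (1) lets the resolution differ from variable to variable. It arises when a monotone sequence of measurements must be corrected and each corrected value must be a possible reading of the instrument that produced it. It also arises when events must occur in a given order, each at a tick of its own clock, with convex penalties for being early or late.

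Earlier work on integer isotonic regression uses one grid for all variables (see Goldstein and Kruskal [1976], Liu and Ubhaya [1997], Best, Chakravarti, and Ubhaya [2000], and Hochbaum and Queyranne [2003]). Dynamic programming solves (1) in $O(nU)$ time. The general methods for monotone integer programs with two variables per inequality (Hochbaum and Naor [1994]) and for nonconvex isotonic regression (Bach [2017]) are likewise pseudopolynomial.

Several broader or neighboring integer programs are NP-hard, including those with two variables per inequality (Lagarias [1985]) and those with path-like constraint matrices (Briański et al. [2025]). These results do not cover the homogeneous chain (1b). The closest use of divisibility that we know is for the mixing set, whose constraints form a star. Linear optimization over this set is polynomial for divisible capacities (Zhao and de Farias [2008], Conforti, Di Summa, and Wolsey [2008]) and NP-hard for arbitrary capacities (Eisenbrand and Rothvoß [2009]). We know of no earlier polynomial algorithm for (1) with two arbitrary steps.

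Call two distinct step values *rivals* if neither divides the other. We show that rivals determine the complexity of (1).

| Steps | Result |
|---|---|
| No rivals | $O(n\log U)$ time (Theorem 1) |
| At most one rival per step | $O(n^4\log^2U)$ evaluations and $O(n^4\log^3U)$ time (Theorem 2) |
| Two steps, which are rivals | $\Omega(n^4)$ evaluations in the worst case, with $U=O(n^7)$ (Theorem 3) |
| Three steps, one having two rivals | NP-hard, even for linear costs (Theorem 4) |

In the first two cases the number of distinct steps is unrestricted, and they may occur in any order along the chain. Theorem 1 thus contains the bound of Ahuja and Orlin. Theorems 2 and 3 are the main results. They show that one pair of rival grids raises the complexity from nearly linear to quartic, up to logarithmic factors.

## 2. PRELIMINARIES

This section fixes the model and proves two decomposition lemmas.

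**Assumption:**

**Assumption 1.** *Each $C_j$ is convex on the integers of $[l,u]$. Evaluating it at one of these integers takes $O(1)$ time, as does an arithmetic operation or a comparison.*

We often use convexity in the following form. If $v+w=v'+w'$ and $v$ lies between $v'$ and $w'$, then

$$C_j(v)+C_j(w)\le C_j(v')+C_j(w').\tag{2}$$

**Subproblems and Common Points:**

For an interval $I$ of indices, let $P(I,s,t)$ denote problem (1) restricted to the variables in $I$, with bounds $s$ and $t$. Let $L(I)$ be the least common multiple of their steps. We call the multiples of $L(I)$ the *common points* of $I$.

We may enlarge $[l,u]$ to an interval $[s_0,t_0]$ whose ends $s_0<t_0$ are common points of all the variables. To do so, continue each $C_j$ with slope $-M$ to the left of $l$ and slope $M$ to the right of $u$. For large $M$ the costs remain convex, and an optimal solution leaves $[l,u]$ only if (1) is infeasible. Our algorithms only add, subtract and compare costs, so $M$ can be carried as a symbol.

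**Splitting at a Common Point:**

The first lemma is the familiar threshold argument (see Hochbaum and Queyranne [2003]). It remains valid under (1c) when the threshold is a common point.

**Lemma 1.** *Let $s<\theta<t$ be common points of $I$, and let $g_j=C_j(\theta+1)-C_j(\theta)$. Let $I'$ be a possibly empty prefix of $I$ maximizing $\sum_{j\in I'}g_j$, and let $I''=I\setminus I'$. Then optimal solutions of $P(I',s,\theta)$ and $P(I'',\theta,t)$ together form an optimal solution of $P(I,s,t)$.*

**Proof:** Given a feasible $x$, replace $x_j$ by $\min(x_j,\theta)$ on $I'$ and by $\max(x_j,\theta)$ on $I''$. The result is feasible. Since $C_j(v)\ge C_j(\theta)+g_j(v-\theta)$ for every integer $v$, the cost falls by at least

$$\sum_{j\in I'}g_j(x_j-\theta)^+-\sum_{j\in I''}g_j(\theta-x_j)^+.$$

The first sum is a nonnegative combination of sums of $g_j$ over suffixes of $I'$, and these are nonnegative. The second is a nonnegative combination of sums over prefixes of $I''$, and these are nonpositive. ■

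**Truncating an Optimal Solution:**

Let $s<t$ be common points of $I$, and let $y$ be optimal for $P(I,s,t)$. Define

$$F_I^+(\alpha)=\sum_{j\in I}C_j(\max(y_j,\alpha)),\qquad F_I^-(\beta)=\sum_{j\in I}C_j(\min(y_j,\beta)).$$

**Lemma 2.** *(a) For common points $\alpha\le\beta$ in $[s,t]$, the truncation $\bar y_j=\min(\max(y_j,\alpha),\beta)$ is optimal for $P(I,\alpha,\beta)$. Its cost is $F_I^+(\alpha)+F_I^-(\beta)-\sum_{j\in I}C_j(y_j)$.*

*(b) The functions $F_I^+$ and $F_I^-$ are convex on the common points in $[s,t]$.*

**Proof:** (a) Let $x$ be feasible for $P(I,\alpha,\beta)$, and put $x'=x+(y-\bar y)$. The vector $y-\bar y$ is nondecreasing and lies on the grids. Also $\bar y_j$, and hence $x'_j$, lies between $x_j$ and $y_j$. So $x'$ is feasible for $P(I,s,t)$ and costs at least as much as $y$. By (2), the total cost of $\bar y$ and $x'$ is at most that of $x$ and $y$. Hence $\bar y$ costs no more than $x$. The cost formula holds term by term.

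(b) Write $L=L(I)$, and let $\alpha$ be a common point with $\alpha\pm L\in[s,t]$. The vector

$$x_j=\max(y_j,\alpha-L)+\max(y_j,\alpha+L)-\max(y_j,\alpha)=\max\{y_j,\ \alpha,\ \min(y_j,\alpha)+L\}$$

is feasible for $P(I,\alpha,t)$. By (a) it costs at least $F_I^+(\alpha)$. Now (2) gives $2F_I^+(\alpha)\le F_I^+(\alpha-L)+F_I^+(\alpha+L)$. The argument for $F_I^-$ is symmetric. ■

## 3. A SCALING ALGORITHM

In Sections 3 and 4 we suppose that every step has at most one rival. Any set of steps then has at most two maximal elements under divisibility. If it has two, they are each other's only rivals, so every other step in the set divides both. In particular $L(I)\le U^2$, and we may take $t_0-s_0=O(U^2)$.

The algorithm splits the range of values for as long as the range has an interior common point. When it has none, the algorithm sets aside the set $T$ of variables whose steps are maximal. The remaining variables form maximal intervals, which we call *runs*, and each run is solved separately.

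Every possible value of a variable in $T$ is a common point of every run. Lemma 2 therefore eliminates the runs. It leaves a *reduced problem* on $T$ with costs

$$\hat C_i=F^-_{J}+C_i+F^+_{J'},\tag{3}$$

where $J$ and $J'$ are the runs immediately before and after $i$. A missing run contributes zero. Each $\hat C_i$ is convex on the grid of $x_i$, and evaluating every $\hat C_i$ once takes $O(|I|)$ time in total. Figure 1 gives the procedure, which is first called with all the variables and the bounds $s_0,t_0$.

```
procedure solve(I, s, t);
begin
  if I is empty then return;
  L := L(I);
  if t − s ≥ 2L then
  begin
    θ := s + L⌊(t − s)/(2L)⌋;
    divide I into I′ and I″ as in Lemma 1;
    solve(I′, s, θ); solve(I″, θ, t);
  end
  else
  begin
    T := the variables of I whose steps are maximal in I;
    for each run J of I \ T do solve(J, s, t);
    solve the reduced problem on T with the costs (3);
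    truncate each run to the values of its neighbors in T;
  end;
end;
```

**Figure 1. The scaling algorithm.**

Lemmas 1 and 2 show that the procedure is correct. To bound its depth, call the first branch a *split* and the second an *elimination*. A split shrinks the range to at most $2/3$ of its length.

After an elimination of two maximal steps, each run $J$ has $L(J)\le L/2$, so its call is a split. After an elimination of one maximal step, each run either has $L(J)\le L/2$ or has two maximal steps. Three eliminations therefore never occur in succession, and the depth is $O(\log U)$. Calls at the same depth have disjoint index sets.

If there are no rivals, then $L(I)$ is the largest step in $I$. In a reduced problem every variable then equals $s$ or $t$, and one scan finds the best index at which to change from $s$ to $t$. Each call does $O(|I|)$ work outside its recursive calls. This proves our first theorem.

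**Theorem 1.** *If the steps are totally ordered by divisibility, problem (1) can be solved in $O(n\log U)$ time under Assumption 1.*

## 4. AN ALGORITHM FOR TWO RIVAL GRIDS

It remains to solve a reduced problem with $k$ variables and two rival steps. After translating and dividing by their greatest common divisor, the steps are coprime integers $a,b>1$ and the range is $[0,ab]$. We again write $C_j$ for the costs, and we use only their convexity on the grids.

**The Order of the Grid Points:**

List the multiples of $a$ and $b$ in $(0,ab)$ in increasing order. Writing $\mathsf a$ for each multiple of $a$ and $\mathsf b$ for each multiple of $b$ gives a word $w$ of length $a+b-2$.

A *grammar* for $w$ is a sequence of symbols, each of which is a letter or has a rule $X\to YZ$ with $Y$ and $Z$ earlier symbols, such that the last symbol expands to $w$. The next lemma is classical in the theory of Christoffel words (see Berstel et al. [2008]).

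**Lemma 3.** *A grammar for $w$ with $O(\log U)$ symbols can be constructed in $O(\log U)$ time.*

**Proof:** Put $E(a,b)=w\,\mathsf{ab}$, so that $E(1,1)=\mathsf{ab}$. In $E(a,b)$, the $i$th $\mathsf b$ is preceded by $\lfloor ib/a\rfloor$ letters $\mathsf a$, and the $i$th $\mathsf a$ is preceded by $\lceil ia/b\rceil-1$ letters $\mathsf b$.

If $b=qa+r$ with $q\ge1$ and $1\le r\le a$, it follows that $E(a,b)$ arises from $E(a,r)$ by the substitution $\mathsf b\mapsto\mathsf a^q\mathsf b$. If $a=qb+r$ with $q\ge1$ and $1\le r\le b$, it arises from $E(r,b)$ by $\mathsf a\mapsto\mathsf b^q\mathsf a$.

Apply these reductions until $(1,1)$ is reached, keeping symbols for the images of the two letters under the composed substitutions. A reduction needs $O(\log(q+1))$ new rules by repeated squaring, and it divides the product $ab$ by at least $q+1$. This gives $O(\log U)$ rules for $E(a,b)$. Finally, delete the last two letters. Each deletion needs at most one new rule per node on the rightmost path of the parse tree. ■

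A *copy* of a symbol $X$ is a node of the parse tree labelled $X$. We discard symbols that have no copy. The copies of $X$ cover disjoint parts of $w$, so there are at most $2U$ of them and they are ordered from left to right.

We represent a copy $c$ by the numbers $c_a$ and $c_b$ of letters $\mathsf a$ and $\mathsf b$ that precede it. The children of a copy can then be computed in $O(1)$ time. After counting the copies of $X$ below each symbol, we can also find the $i$th copy of $X$ in $O(\log U)$ time by descending from the root.

**Placements:**

A *placement* of the variables $p+1,\dots,q$ in $X$ is a vector $o$ that sends variable $j$ to the $o_j$th letter of its own type in the expansion of $X$. The chosen letters must occur in weakly increasing order of position. In a copy $c$, the placement gives the values $x_j=d_j(c_{d_j}+o_j)$. Let $f(c,o)$ be their total cost.

Fix $p$, $q$ and a rule $X\to YZ$. A placement has *cut* $r$ if it sends exactly the variables $p+1,\dots,r$ into $Y$. The set of possible cuts does not depend on the copy. For a possible cut $r$, let $G(c,r)$ be the least cost in $c$ of a placement with that cut. It is the sum of two optimal placement costs, one in each child of $c$.

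Dynamic programming over a grammar is standard when all copies of a symbol have the same costs (see Tiskin [2007]). Here the costs differ from copy to copy. The next lemma, an exchange argument in the manner of Topkis [1978], shows that the best cut nevertheless needs to change only $q-p$ times.

**Lemma 4.** *If $r<r'$ are possible cuts, then $G(c,r')-G(c,r)$ is nonincreasing as $c$ moves from left to right through the copies of $X$.*

**Proof:** Let $c$ precede $c'$, so that $c_a\le c'_a$ and $c_b\le c'_b$. Let $o$ attain $G(c,r')$ and let $o'$ attain $G(c',r)$. Their componentwise maximum $o\vee o'$ is a placement with cut $r$, and their minimum $o\wedge o'$ is a placement with cut $r'$. Moreover,

$$f(c,o\vee o')+f(c',o\wedge o')\le f(c,o)+f(c',o').$$

Indeed, the terms of variable $j$ agree if $o_j\ge o'_j$, and they satisfy (2) otherwise. Hence $G(c,r)+G(c',r')\le G(c,r')+G(c',r)$. ■

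For each rule $X\to YZ$ and each pair $p<q$, we build a list that divides the copies of $X$ into at most $q-p+1$ intervals and records an optimal cut for each interval. An empty list means that no placement exists. Letters need no list, since a placement in a letter is unique when it exists.

We insert the possible cuts in increasing order. When $r'$ is inserted, Lemma 4 shows that

$$G(c,r')-\min_{r<r'}G(c,r)=\max_{r<r'}\big[G(c,r')-G(c,r)\big]$$

is nonincreasing in $c$. The copies on which $r'$ is at least as good as all earlier cuts therefore form a suffix, which binary search finds (compare Galil and Giancarlo [1989]). Figure 2 gives the procedure.

```
procedure two-grids;
begin
  construct the grammar of Lemma 3;
  for each rule X → YZ in order, and each pair 0 ≤ p < q ≤ k do
    for each possible cut r in increasing order do
      if List(X, p, q) is empty then assign r to all copies of X
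      else find by binary search the suffix of copies on which r is
           at least as good as the listed cut, and assign r to it;
  return the cheapest solution, over 0 ≤ p ≤ q ≤ k, that puts
    variables 1..p at 0, variables p+1..q optimally in w,
    and variables q+1..k at ab;
end;
```

**Figure 2. Solving a reduced problem with two steps.**

To compute $G(c,r)$, we descend from the children of $c$ and follow the completed lists until every variable has reached a letter. We then evaluate each cost at most once. Call this a *trial*. Scanning a list takes time proportional to the number of variables at that node. The descent therefore takes $O(k)$ time per level and $O(k\log U)$ time in all.

There are $O(k^2\log U)$ lists, and each needs $O(k\log U)$ trials. The last statement of Figure 2 needs $O(k^2)$ more. The total is $O(k^3\log^2U)$ trials.

Within Figure 1, a trial with the costs (3) uses $O(n)$ evaluations of the original functions and $O(n\log U)$ time. Each variable belongs to exactly one reduced problem, so the values of $k^3$ sum to at most $n^3$. The other work in Figure 1, including the least common multiples, takes $O(n\log^2U)$ time. We have proved the following result.

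**Theorem 2.** *If every step has at most one rival, problem (1) can be solved deterministically with $O(n^4\log^2U)$ evaluations in $O(n^4\log^3U)$ time under Assumption 1.*

## 5. A QUARTIC LOWER BOUND FOR TWO GRIDS

We now construct an instance with $O(m)$ variables in which $m$ variables have strictly convex costs on their grid and take at least $(m+1)^3$ different values in optimal solutions. An algorithm will have to inspect a constant fraction of the corresponding function values.

**Auxiliary Grids:**

Let $A=100m$, $f_4=2$, $f_3=2A+1$, and $f_{i-1}=Af_i+f_{i+1}$ for $i=3,2,1$. Put $\Gamma_i=\{h/f_i: h\in\mathbb Z,\ 0<h<f_i\}$, so that $\Gamma_4=\{1/2\}$. Consecutive $f_i$ are coprime, and hence consecutive $\Gamma_i$ are disjoint.

Every variable will lie on $\Gamma_0$ or $\Gamma_1$. Multiplying by $f_0f_1$ gives an instance of (1) with steps $f_1$ and $f_0$, bounds $l=1$ and $u=f_0f_1-1$, and $U=O(m^7)$.

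For $x\in\Gamma_i$ with $1\le i\le3$, call $f_ix$ its *index* and $\lfloor f_{i+1}x\rfloor$ its *cell*. The recurrence gives

$$\lfloor f_{i-1}x\rfloor=A\cdot\text{index}+\text{cell}.\tag{4}$$

This implies the following property.

**Property 1.** *For $1\le i\le 3$, exactly $A$ points of $\Gamma_{i-1}$ lie between two consecutive points of $\Gamma_i$, unless a point of $\Gamma_{i+1}$ lies between them, in which case there are $A+1$.*

**Imposing Equations:**

Call all feasible solutions *admissible* at first. If an affine function $h$ is nonnegative on the admissible solutions, we may *require* $h=0$, and only the solutions that satisfy this equation remain admissible.

After any sequence of requirements there is an affine *penalty* that vanishes on admissible solutions and is positive on all other feasible solutions. To obtain it, add each new $h$ to a large multiple of the previous penalty; this works because the feasible set is finite. Affine functions are separable, so a penalty can be included in (1a).

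**Markers and Links:**

An *$i$-marker* is a group of consecutive variables that represents a point of $\Gamma_i$, called its position. We define markers recursively.

- A 1-marker consists of three variables on $\Gamma_0,\Gamma_1,\Gamma_0$. The outer two are at least one step of $\Gamma_0$ apart, and we require exactly one. The position is the middle variable.
- An *$i$-link* consists of two successive $i$-markers. Their indices differ by at least one, and we require exactly one. Their cells then differ by 0 or 1. In the latter case the link *crosses* a point of $\Gamma_{i+1}$.
- For $i=1,2$, an $(i+1)$-marker is an $i$-link that is required to cross. Its position is the point crossed.

The position of a marker lies strictly between its first and last variables. Successive markers therefore have strictly increasing positions, which justifies the requirement on links. Conversely, induction with (4) and Property 1 shows that each point of $\Gamma_i$ is the position of a unique $i$-marker, and that two $i$-markers with increasing positions satisfy the chain constraints.

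On admissible solutions, the index and cell of a marker are affine functions of its variables. For a 1-marker at $x$, the variables give the index and $\lfloor f_0x\rfloor$ directly. For an $(i+1)$-marker at $x$, the index is the cell of its right half, and $\lfloor f_ix\rfloor$ is the index of its left half. In both cases (4) then gives the cell.

**Tables:**

An *$i$-table* consists of $2m+2$ successive $i$-markers, required to have consecutive indices. The cells of the first and last markers differ by at most one, and we require exactly one. The table then encloses a single point of $\Gamma_{i+1}$, its *pivot*.

The table has *state* $\sigma\in\{0,\dots,2m\}$ if $\sigma+1$ of its markers lie to the right of the pivot. The indicator of each state is the difference between the cells of two adjacent markers. Hence **every function of the state is affine on admissible solutions**.

**Springs:**

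An *$i$-spring* consists of $m$ successive $i$-links between an $i$-marker $\alpha$, its *anchor*, and an $(i+1)$-marker $\omega$. We describe the case in which $\omega$ is on the right. The other case is its mirror image under $x\mapsto1-x$.

Regard $\omega$ as one more $i$-link. We require that the cell does not increase between $\alpha$ and the first link, or between one link and the next. Every point of $\Gamma_{i+1}$ strictly between $\alpha$ and $\omega$ is then crossed by one of the $m$ links.

The number $e\le m$ of these points is the *extension* of the spring. Let $h$ be the number of points of $\Gamma_i$ strictly between $\alpha$ and the first point of $\Gamma_{i+1}$ in the direction of $\omega$. The spring is *regular* if no point of $\Gamma_{i+2}$ lies between $\alpha$ and $\omega$.

**Lemma 5.** *There is an affine function that is at least $Ae^2+2eh$ on every admissible solution in which the spring is regular. If the positions of $\alpha$ and $\omega$ give a regular spring with $e\le m$ and $h>2m$, then the links can be placed so that equality holds.*

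**Proof:** Let $o_j$ be the index of the left half of the $j$th link minus the index of $\alpha$. Then $o_j\ge2j-1$. Let $\chi_j$ be 1 if this link crosses and 0 otherwise, and consider the affine function

$$V=\sum_{j=1}^m\big[o_j-(2j-1)(1-\chi_j)\big].$$

The links that do not cross contribute nonnegative terms. By Property 1, the crossing links contribute $h,h+A,\dots,h+(e-1)A$. Hence $2V+A\sum_j\chi_j\ge Ae^2+2eh$.

For equality, put $o_j=2j-1$ for $j\le m-e$ and let the last $e$ links cross. There is room to do so because $h>2m$. ■

**The Instance:**

From left to right, the chain consists of

$$T_2,\quad S_0,\quad T_1,\quad S_1,\quad X,\quad S_2,\quad T_3.$$

Here $T_i$ is an $i$-table with state $\sigma_i$, and $X$ is a 2-marker. The springs are as follows.

| Spring | Type | Anchor $\alpha$ | Other end $\omega$ | Extension |
|---|---|---|---|---|
| $S_0$ | 1-spring | first marker of $T_1$ | last marker of $T_2$ | $m-e_0$ |
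| $S_1$ | 1-spring | last marker of $T_1$ | $X$ | $e_1$ |
| $S_2$ | 2-spring | $X$ | first marker of $T_3$ | $e_2$ |

Consider any admissible solution, and put

$$k_1=\sigma_1,\qquad k_2=\sigma_2-e_0,\qquad k_3=\sigma_3-e_2.$$

Each $|k_i|$ is at most $2m$. Let $c$ be the index of the pivot of $T_2$, and let $s$ be the index of the pivot of $T_1$.

At most $4m+3<A$ points of $\Gamma_2$ lie between the pivot of $T_2$ and $X$, counting $X$. All of them therefore have cell $c$, so $S_0$ and $S_1$ are regular. The first marker of $T_3$ lies to the left of $1/2$. Hence $S_2$ is regular, and the pivot of $T_2$ has cell 0.

The last point of $\Gamma_3$ below $1/2$ has index $A$, so the first marker of $T_3$ has index $A-2m+\sigma_3=c+e_2+1$. By (4), the last marker of $T_2$ has index $Ac+\sigma_2+1$. Consequently

$$c=A-2m-1+k_3,\qquad s=Ac+k_2+m+2.\tag{5}$$

By (4) again, the last marker of $T_1$ has index $As+c+k_1+1$. Up to an additive constant, this index equals

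$$y=k_1+Ak_2+Bk_3,\qquad\text{where } B=A^2+1.$$

Property 1 gives the values of $h$ for $S_0$, $S_1$ and $S_2$:

$$A-2m-1+k_1,\qquad A-1-k_1,\qquad A-m-3-k_2-e_1.$$

All three exceed $2m$. Apply Lemma 5 and subtract the terms that are affine in $e_0,e_1,e_2,k_1$, which are themselves affine in the variables. We obtain affine functions $W_0,W_1,W_2$ with

$$W_0\ge Ae_0^2-2e_0k_1,\qquad W_1\ge Ae_1^2-2e_1k_1,\qquad W_2\ge Ae_2^2-2e_2(k_2+e_1).\tag{6}$$

Take as objective

$$H=y^2-\sigma_1^2-\frac{A^2}{2}\sigma_2^2-\frac{B(2A^2-A+1)}{4}\sigma_3^2+AW_0+BW_1+ABW_2.$$

Here $y$ is read from the middle variable of the last marker of $T_1$, and each $\sigma_i^2$ is expressed as an affine function. Thus $H$ is $y^2$ plus an affine function of the variables.

**Lemma 6.** *$H\ge0$ on all admissible solutions, and $H=0$ is attained for at least $(m+1)^3$ values of $y$.*

**Proof:** Put $\varepsilon_0=e_0-k_2$, $\varepsilon_1=e_1-e_2$ and $\varepsilon_2=e_2-k_3$. Substituting (6) and expanding gives

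$$\begin{aligned}H\ge{}&\Big[\tfrac{A^2}{2}\varepsilon_0^2-2Ak_1\varepsilon_0\Big]+B\Big[A\varepsilon_1^2-2k_1\varepsilon_1\Big]\\&+B\Big[\tfrac{2A^2-3A-1}{4}\varepsilon_2^2-\big(2k_1+2Ak_2+(A+1)k_3\big)\varepsilon_2\Big].\end{aligned}$$

Since $A=100m$ and $|k_i|\le2m$, the quadratic coefficient in each bracket exceeds the absolute value of the linear coefficient. The $\varepsilon_i$ are integers, so each bracket is nonnegative.

Conversely, let $k_1,k_2,k_3\in\{0,\dots,m\}$. Choose $e_0=k_2$, $e_1=e_2=k_3$ and $(\sigma_1,\sigma_2,\sigma_3)=(k_1,2k_2,2k_3)$. Place the tables according to (5), put $X$ at index $s+e_1+1$, and place the links as in Lemma 5. This solution is admissible, attains equality in (6), and has every $\varepsilon_i=0$. Hence $H=0$. Different triples give different values of $y$. ■

Now replace the variable that carries $y$ by $m$ consecutive duplicates, required to be equal. Multiply $H$ by $m$, and divide the term $my^2$ equally among the duplicates. Add a multiple of the penalty large enough to make the objective nonnegative on all feasible solutions, and interpolate each cost linearly between grid points. Call the result the *base instance*. It has $O(m)$ variables, and repeating its last variable with zero cost gives any larger number of variables.

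Choose one of the $m$ duplicates and one of the $(m+1)^3$ values constructed in Lemma 6. Lower the cost of that duplicate at that value by one, and interpolate again. The cost remains convex, because its second differences on the grid were 2. The optimal value becomes $-1$, and every optimal solution gives the chosen duplicate the chosen value. We obtain $m(m+1)^3$ modified instances.

Any one evaluation distinguishes at most two of them from the base instance. Consider an algorithm that makes at most $Q$ evaluations, and fix its random choices. On all but $2Q$ modified instances it behaves as it does on the base instance, and its common output is optimal for at most $m$ of those. Its probability of success on a uniformly chosen modified instance is therefore at most $(2Q+m)/\big(m(m+1)^3\big)$. This establishes the lower bound.

**Theorem 3.** *For all sufficiently large $n$ there is a family of instances of (1), with $n$ variables, two distinct steps and $U=O(n^7)$, that has the following property. Every algorithm that learns the costs only by evaluating them, and that solves each instance with probability at least $2/3$, makes $\Omega(n^4)$ evaluations in the worst case.*

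## 6. SPECIAL CASES WITH THREE GRIDS

A step and two of its rivals can form two divisibility patterns: either one rival divides the other, or all three steps are pairwise rivals. We show that both patterns are NP-hard for linear costs, for isotonic median regression ($C_j(x)=c_j|x-a_j|$), and for least squares ($C_j(x)=(x-a_j)^2$). The reduction stores its input in a continued fraction, a device used for other problems by Nguyen and Pak [2017].

Given positive integers $w_1,\dots,w_m,T$ with $m\ge2$, it is NP-complete to decide whether

$$\sum_{i=1}^m w_ie_i=T\tag{7}$$

has a solution in nonnegative integers (Lueker [1975]). After adding $\sum_iw_i$ to $T$, we may ask for a solution in positive integers.

**The Steps:**

Let $W=1+2T\prod_iw_i$. This number is odd, exceeds $T$, and is coprime to every $w_i$. Starting from $(p_{-1},q_{-1})=(1,0)$ and $(p_0,q_0)=(1,1)$, define

$$(p_k,q_k)=A_k(p_{k-1},q_{k-1})+(p_{k-2},q_{k-2}),\qquad k=1,\dots,2m+1.$$

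Choose the integers $A_k\in(4mT,\,4mT+W]$ so that, modulo $W$, we have $p_k\equiv1$ for odd $k$ and $p_k\equiv w_i$ for $k=2(m+1-i)$. This is possible because each $p_{k-1}$ is invertible modulo $W$. All these numbers have polynomial length.

Put $(b,a)=(p_{2m+1},q_{2m+1})$, $\varphi(p,q)=bq-ap$, and $\varphi_k=\varphi(p_k,q_k)$. Since $p_kq_{k-1}-q_kp_{k-1}=(-1)^{k+1}$, each pair $(p_k,q_k)$ is coprime, and $\varphi_{2m}=1$. Also $\varphi_{2m+1}=0$. Backward induction shows that $\varphi_k$ has sign $(-1)^k$ for $k\le 2m$, and that for $0\le k\le2m$,

$$|\varphi_{k-1}|=A_{k+1}|\varphi_k|+|\varphi_{k+1}|,\qquad p_{k+1}|\varphi_k|+p_k|\varphi_{k+1}|=b.$$

For $k=2(m+1-i)$, write $(P_i,Q_i)=(p_k,q_k)$ and $\eta_i=\varphi_k$. As $|\varphi_{-1}|=a$, these identities give

$$0<\eta_1<\dots<\eta_m<a/T,\qquad 4mT\,P_i\eta_i<b.\tag{8}$$

**The Instance:**

There are $2m$ variables. Those with even indices have step $b$. Those with odd indices have step $a$, except that $x_{2m-1}$ has step $aW$. The step $b$ is coprime to $aW$, so it is a rival of both $a$ and $aW$.

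Let $Z=ab(W-T)$, $l=Z+1$ and $u=Z+abT$. Write $x_{2i-1}=Z+ar_i$, $x_{2i}=Z+bs_i$ and $z_i=(r_i,s_i)$, with $z_0=(0,0)$. Then $x_{2i}-x_{2i-1}=\varphi(z_i)$. Since $b\equiv1\pmod W$, the variable $x_{2m-1}$ lies on its grid exactly when $r_m\equiv T\pmod W$.

The objective is

$$\sum_{i=1}^m\big[\lambda_i(r_i-r_{i-1})+\mu_i\varphi(z_i)\big],\qquad \mu_i=\frac1{2m\eta_i},\quad\lambda_i=\frac{1}{P_i}\Big(w_i-\eta_i\sum_{h\ge i}\mu_h\Big).$$

By (8), $\lambda_i\ge1/(2P_i)$, so every term is nonnegative on feasible solutions. If

$$z_i-z_{i-1}=e_i(P_i,Q_i)\quad\text{for all } i,\tag{9}$$

with integers $e_i$, then the objective equals $\sum_iw_ie_i$, and $r_m\equiv\sum_iw_ie_i\pmod W$.

**Lemma 7.** *Equation (7) has a solution in positive integers if and only if the instance has a feasible solution of cost at most $T$.*

**Proof:** Given a positive solution of (7), define $z$ by (9). By (8), $0<\varphi(z_i)\le T\eta_m<a$. Since $r_{i+1}>r_i$, the chain constraints hold. The bounds hold because $r_1\ge1$ and $s_m\le aT$. Finally, $r_m\equiv T\pmod W$ and the cost is $T$.

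Conversely, take a feasible solution of cost at most $T$, and let $(r,s)=z_i-z_{i-1}$. Each term of the objective is at most $T$, so $0\le r\le2TP_i$ and $|\varphi(r,s)|\le2mT\eta_i$. By (8),

$$b\,|rQ_i-sP_i|=|r\eta_i-P_i\varphi(r,s)|\le4mT\,P_i\eta_i<b.$$

Hence $rQ_i=sP_i$. As $P_i$ and $Q_i$ are coprime, (9) holds with integers $e_i\ge0$.

The lower bound $l$ forces $e_1\ge1$. Then $\varphi(z_i)>0$ for every $i\ge1$, so $x_{2i+1}\ge x_{2i}>x_{2i-1}$ and $e_{i+1}\ge1$ for $i<m$. The sum $\sum_iw_ie_i$ lies in $[1,T]$ and is congruent to $T$ modulo $W$, so it equals $T$. ■

To obtain three pairwise rivals, first scale the variables, steps and bounds by two. Replace the variable of step $2aW$ by two variables $x'\le x''$ with steps $2a$ and $aW$. Let $x'$ take its place in the objective, and add $(T+1)(x''-x')$. A solution of cost at most $T$ has $x'=x''\in2aW\mathbb Z$, so Lemma 7 still holds. The steps $2a$, $2b$ and $aW$ are pairwise rivals.

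It remains to change the form of the costs. After clearing denominators and dropping a constant, the objective is $\sum_j\gamma_jx_j$ with integers $\gamma_j$. On $[l,u]$, the term $\gamma_jx_j$ differs by a constant from $|\gamma_j|\,|x_j-a_j|$, where $a_j=l$ if $\gamma_j\ge0$ and $a_j=u$ otherwise. This gives an isotonic median regression problem.

For least squares, take $a_j=l-M\gamma_j$ with $M=n(u-l)^2$. Up to a constant,

$$\sum_j(x_j-a_j)^2=2M\sum_j\gamma_jx_j+\sum_j(x_j-l)^2.$$

The last sum lies in $[0,M]$, so every minimizer also minimizes the linear objective. This completes the classification.

**Theorem 4.** *With data given in binary, problem (1) is NP-hard for three distinct steps of which one is a rival of the other two. This holds for each of the two possible divisibility patterns, and for each of linear, isotonic median and least squares costs.*
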